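# RECOVERING REAL SIGNALS FROM $O(n)$ GAUSSIAN MAGNITUDES BY RESTARTED RAAR FROM A RANDOM START

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luke observed that raising the parameter $\beta$ of the Relaxed Averaged Alternating Reflections (RAAR) algorithm above $1/2$ removes fixed points, and suggested that this could make RAAR a global method for nonconvex problems. We prove a result of this kind for noiseless real phase retrieval with $m=\lceil\delta n\rceil$ Gaussian measurements of a vector in $\mathbb R^n$. The algorithm has period $K=\lceil\frac9{40}\log_2\delta\rceil$. Each period consists of one RAAR step with parameter $\beta$, then $K-2$ steps with parameter $1/2$, then one alternating projection step. The parameter $\beta$ is any number in $]1/2,\beta_0]$, where $\beta_0>1/2$ is an absolute constant, and $\delta$ is fixed and sufficiently large depending on $\beta$. From a random start, the iterates reach the exact solution within $5\log n$ steps, with failure probability $O_\beta(\delta^{-1/2}\log\delta)+o(1)$ as $n\to\infty$. No spectral initialization, fresh measurements or added noise are used.

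**Keywords:** phase retrieval, relaxed averaged alternating reflections, nonconvex feasibility, random initialization, finite convergence.

**AMS subject classifications.** 90C26, 65K05, 60B20, 94A12

## 1. Introduction.

Reflection algorithms are standard tools for phase retrieval. They are usually started at random and interleaved with alternating projection steps [10, 18]. One of them is Luke's RAAR algorithm [15], which iterates
$$V_\beta:=\tfrac\beta2(R_AR_B+I)+(1-\beta)P_B,$$
where $P_A,P_B$ are the projectors onto the constraint sets and $R_A,R_B$ are the reflectors. In [16, Lemma 3.8 and Remark 3.10] Luke pointed out that local best approximation points may cease to yield fixed points once $\beta>1/2$. He proposed this as a tool for global optimization. Removing fixed points does not, however, show that the iterates find a solution.

Later theory gives local convergence [13, 17] and convergence to stationary points for small $\beta$ [12, 19]. The avoidance of poor local minima is studied in [6, 9]. For Gaussian measurements more is known about other algorithms. In the complex case, Waldspurger [22] proved recovery by alternating projections from $O(n)$ measurements after a spectral initialization, and from $O(n^2)$ measurements after a random one. Zhang [23] lowered the latter to $n^{3/2}$ up to logarithms. In the real case, randomly initialized gradient descent succeeds with $n\operatorname{polylog}n$ measurements [7], and alternating minimization has a sharp analysis when each step uses fresh data [5]. Approximate message passing has been analyzed from a random start, for synchronization in [11] and for phase retrieval in [8]. That algorithm contains a term designed to cancel the effect of reusing the data. RAAR has no such term.

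Our main result, Theorem 3.8 with Corollary 3.9, shows that a small periodic increase of $\beta$ above $1/2$ gives exact recovery from a random start with $O(n)$ real Gaussian measurements. The data are noiseless, the ratio $m/n$ is a large constant, and the period is tied to this ratio. To our knowledge, no earlier result gives recovery by RAAR from an uninformative start with the optimal order of measurements.

The main difficulty is that the overlap with the signal starts at order $n^{-1/2}$ and must be followed for order $\log n$ steps through a discontinuous map. Each sign feeds back on its own coordinate with a strength of order $n/m$, which is far larger than the initial overlap. We show that a step with $\beta>1/2$ splits the threshold of the sign function in two, so that perturbations double at each later step of the period. This keeps the new randomness seen by the iterates well above the feedback, and the overlap can then grow.

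Section 2 contains estimates that hold for all iterates at once. They give recovery from a small constant overlap (Theorem 2.4). Section 3 shows that this overlap is reached. There we use the conditioning technique of Bolthausen [2] and Bayati and Montanari [1], in a form for random subspaces (compare [14]), and response coefficients as in dynamical mean-field theory [4].

### 1.1. Basic Tools and Results.

Let $G\in\mathbb R^{m\times n}$ have independent standard normal entries, and let $z_*\ne0$ be the signal. Put $y=Gz_*$ and $b=|y|$. Absolute values, signs, products and quotients of vectors in $\mathbb R^m$ are taken coordinatewise, with $\operatorname{sgn}0=1$. The problem is to find a point of $A\cap B$, where
$$A=\operatorname{range}G,\qquad B=\{s\in\mathbb R^m\mid |s|=b\}.$$
We select $P_Bx=b\operatorname{sgn}x$ and write $P=P_A$, $Q=I-P$. With $s=P_Bx$,
$$V_\beta x=Ps+\beta Qx+(1-2\beta)Qs.\tag{1.1}$$

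**Algorithm 1.1** (restarted RAAR). *Choose $z_0\neq0$ and set $x_0=Gz_0$. For $t\ge0$ set*
$$x_{t+1}=\begin{cases}V_\beta x_t,&t\equiv0,\\ V_{1/2}x_t,&t\equiv1,\dots,K-2,\\ P_AP_Bx_t,&t\equiv K-1\end{cases}\pmod K.$$

Since $P_AP_B=V_1V_0$, this is RAAR with the periodic parameter sequence $(\beta,\frac12,\dots,\frac12,0,1)$.

Throughout,
$$m=\lceil\delta n\rceil,\quad \tau=\delta^{-1/2},\quad L=\log(1/\tau),\quad\varepsilon=2\beta-1,\quad K=\lceil0.45\log_2(1/\tau)\rceil.$$
The constants $c,C$ and those in $O(\cdot)$ are absolute. We take $\varepsilon>0$ below a small absolute constant. We then take $\delta$ so large that the fixed positive powers of $\tau$ occurring below absorb constants and fixed powers of $L$, $K$ and $1/\varepsilon$. Finally $n\to\infty$, and $o(1)$ refers to this limit.

By scaling and rotation, $z_*$ is the first coordinate vector. Write $z=(z^1,\zeta)\in\mathbb R\times\mathbb R^{n-1}$. Only the signs of $x_0$ affect later iterates, so we take $|z_0|=2/\pi$. On $\mathbb R^m$ we use $\langle u,v\rangle=m^{-1}\sum u_iv_i$ and its norm $\|\cdot\|$. Averages over the $m$ coordinates are written $\mathbb E_m$ and $\mathbb P_m$.

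The *phase* of $t$ is $t\bmod K$, and $\bar t$ is $t$ minus its phase. Set
$$(\lambda_t,\rho_t)=(0,1)\ \text{ in phase }0,\qquad(\lambda_t,\rho_t)=(\varepsilon2^{1-k},2)\ \text{ in phase }k\ge1.$$
Every nonzero $\lambda_t$ is at least $\tau^{0.46}$. Put $s_t=P_Bx_t$ and $u_t=Px_t=Gz_t$. By (1.1),
$$u_{t+1}=Ps_t,\qquad x_t=w_t-\lambda_ts_{\bar t},\qquad w_t:=u_t+\lambda_tu_{\bar t+1}\in A.\tag{1.2}$$
The *overlap* is $\alpha_t=\langle u_t,y\rangle/\|y\|^2$.

In the next lemma, $\gamma$ is a row of $G$ under $\mathbb E_m$ and a standard normal vector under $\mathbb E$.

**Lemma 1.2** (uniform estimates). *With probability $1-o(1)$ the following hold.*

(i) *$\|G^TG/m-I\|_{\rm op}\le C\tau$, $\ \min_ib_i\ge m^{-3/2}$, and $\mathbb E_m[b^2;b>L]\le\tau^{10}$.*

(ii) *For every Boolean combination $\mathcal C$ of at most twenty affine half-spaces,*
$$|\mathbb P_m(\mathcal C)-\mathbb P(\mathcal C)|\le C\big(\sqrt{\mathbb P(\mathcal C)\tau^2L}+\tau^2L\big).$$

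(iii) *For combinations of at most ten half-spaces, $\big|(\mathbb E_m-\mathbb E)[\gamma|\gamma^1|;\mathcal C]\big|\le\tau^{0.999}$.*

(iv) *$\|v1_N\|\le\|v\|/8$ for every $v\in A$ and every set $N$ of at most $cm$ coordinates.*

*Proof.* Part (i) follows from the Gaussian singular value bounds [21, Theorem 4.6.1], a union bound and the law of large numbers. The class in (ii) cuts at most $e^{CnL}$ subsets from $2m$ points, so (ii) is the relative Vapnik–Chervonenkis inequality [3, Theorem 5.1].

For (iii), test against a unit vector $v$ and truncate $\gamma\cdot v$ and $|\gamma^1|$ at level $L$. Write the truncated variables as integrals of indicators. Then (ii) bounds the deviation by $CL^{5/2}\tau$. By Cauchy–Schwarz, (i) and (ii), truncation costs at most $C(\tau^{10}+L^3\tau^2)^{1/2}$.

For (iv), let $v=Gz$ with $|z|=1$. Then $\mathbb E_mv^2\le1+C\tau$ and $\mathbb E_m\min(v^2,25)\ge0.999$. Hence $\|v1_N\|^2\le25|N|/m+0.002$. □

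We assume these properties from now on. In particular $\alpha_t=z_t^1+O(\tau)$.

## 2. Uniform Analysis.

The *slope* of $z$ is $p=z^1/|\zeta|$. Polar integration gives the known formula for an averaged alternating projection step (see [5]):
$$H(z):=\mathbb E\big[\gamma|\gamma^1|\operatorname{sgn}(\gamma\cdot z)\big]=\frac2\pi\Big(h(p),\frac{\zeta}{(1+p^2)|\zeta|}\Big),\qquad h(p)=\arctan p+\frac p{1+p^2}.\tag{2.1}$$
The map $H$ is Lipschitz on $\{|z|\ge1/2\}$, fixes $z_*$, satisfies $|H|\ge2/\pi$, and at least doubles positive slopes.

By (1.2), each coordinate of $y,u_t,w_t,s_t$ is a function of the corresponding row of $G$. In this section $\mathbb E$ and $\mathbb P$ evaluate these functions at a standard normal $\gamma$, with the vectors $z_l$ held fixed.

**Lemma 2.1** (one step). *For all $t$ we have $0.6\le|z_t|\le2$ and*
$$z_{t+1}=\mathbb E[\gamma s_t]+O(\tau^{0.999})=H(z_t)+O(\lambda_t+\tau^{0.999}).\tag{2.2}$$

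*Proof.* The upper bound follows from $\|u_{t+1}\|\le\|y\|$. The first equality follows from $z_{t+1}=(G^TG)^{-1}G^Ts_t$ and Lemma 1.2. Suppose $|z_t|\ge0.6$. The function $s_t$ differs from $b\operatorname{sgn}w_t$ only where $|w_t|\le\lambda_tb$, which is a double wedge of angle $O(\lambda_t)$. Also $w_t=G(z_t+O(\lambda_t))$. This gives the second equality, and hence $|z_{t+1}|\ge0.6$. □

### 2.1. Geometry near the equator.

Call $t$ *equatorial* if $|\alpha_l|\le\tau^{0.9}$ for all $l\le t$.

**Lemma 2.2** (slow motion). *Let $t$ be equatorial and $k,l\le t+1$. Then $|\zeta_l|=2/\pi+O(\varepsilon)$. If $|k-l|\le3K$, the angle between $\zeta_k$ and $\zeta_l$ is at most $\tau^{0.54}$.*

*Proof.* The first claim follows from (2.2), which also shows that consecutive directions differ by $O(\varepsilon)$.

Let $l\le t$, write $w_l=G\tilde z$ with $\tilde z=(\tilde z^1,\tilde\zeta)$, and let $v\perp z_*,z_{\bar l}$. Along the direction $v$, the function $s_l$ jumps by $2b$, and only on the two hyperplanes $w_l=\pm\lambda_ly$. Gaussian integration by parts gives
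$$|\mathbb E[(\gamma\cdot v)s_l]|\le\frac{4\,\mathbb Eb}{\sqrt{2\pi}\,|\tilde\zeta|}|\tilde z\cdot v|=(2+O(\varepsilon))|\tilde z\cdot v|.$$
By (2.2) and induction through the period, $z_{l+1}$ lies within $C(2+C\varepsilon)^K\tau^{0.999}\le\tau^{0.545}$ of $\operatorname{span}(z_*,z_{\bar l})$. Summing over a bounded number of periods proves the claim. □

**Lemma 2.3** (coordinates near a threshold). *Let $t$ be equatorial and $k\le t$. Let $J\subset[-2\tau^{0.8},2\tau^{0.8}]$ be an interval of length $|J|\ge\tau^{1.9}$, and let $\mathcal C=\{x_k/y\in J,\ b\le L\}$. Then*
$$\mathbb P_m(\mathcal C)=(\rho_k/2+O(\varepsilon))|J|,\qquad\mathbb E_m[b^2;\mathcal C]=(\rho_k+O(\varepsilon))|J|.\tag{2.3}$$
*If $l\le t$ and $0<|l-k|<K$, then*
$$\mathbb P_m\big(\mathcal C,\ \min_\pm|w_l\pm\lambda_ly|\le2\tau^{1/2}\big)\le\tau^{0.07}|J|.\tag{2.4}$$

*Proof.* We compute Gaussian measures first. Given $y$, the density of $w_k/y$ at a point of size $O(\varepsilon)$ is
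$$(1+O(\varepsilon))\sqrt{\pi/8}\;b\,e^{-O(\varepsilon^2)b^2}.$$
Its integrals against $1$ and $b^2$ are $1/2+O(\varepsilon)$ and $1+O(\varepsilon)$. This gives (2.3) in phase $0$. In other phases, $x_k/y\in J$ means that $w_k/y\in J\pm\lambda_k$, where $\pm$ is the sign of $u_{\bar k}/y$.

For $|l-k|<K$, Lemma 2.2 gives
$$w_l=(1+O(\varepsilon))w_k+O(\tau^{0.9})y+O(\tau^{0.54})g,$$
where $g$ is standard normal and independent of $(y,w_k)$. On $\{w_k/y\in J\pm\lambda_k\}$, discard the part where $b\le C\tau^{0.04}$ or $|g|\ge\tau^{-0.04}$. It has measure $O(\tau^{0.08}|J|)$, with or without the weight $b^2$.

On the remaining part, if $k\ne\bar k$, the case $l=\bar k$ shows that $u_{\bar k}$ has the sign of $w_k$. Both intervals $J\pm\lambda_k$ therefore contribute, which gives $\rho_k=2$. If $l\ne k$, one of $\lambda_k,\lambda_l$ is at least twice the other and at least $\tau^{0.46}$. Thus $|w_l\pm\lambda_ly|>2\tau^{1/2}$ on the remaining part.

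Since $\tau^2\le\tau^{0.1}|J|$, Lemma 1.2(ii) transfers these estimates to $\mathbb P_m$. For the weight $b^2$, integrate over its level sets. □

### 2.2. Recovery from a constant overlap.

**Theorem 2.4.** *Under the standing assumptions, suppose that $\alpha_T>\tau^{0.9}$ and that $0<\alpha_t\le\min(\tau^{0.9},\alpha_{t+1}/1.9)$ for all $t<T$. Then $x_t=y$ for all $t\ge T+3\log m+C(\beta,\delta)$.*

*Proof.* Let $p_t$ be the slope of $z_t$, and fix a small absolute constant $p_*>0$. By (2.2), at $t=T$ we have
$$p_t\ge\tau^{0.9},\qquad\text{and either }t=\bar t\text{ or }p_{\bar t}\le0.6p_t.\tag{2.5}$$
We claim that $p_{t+1}\ge1.8p_t$ from time $T$ until $p_t>p_*$. This inequality preserves (2.5). In phase $0$ it follows from (2.1) and (2.2).

In other phases put $S=b\operatorname{sgn}w_t$ and $S_\pm=b\operatorname{sgn}(w_t\pm\lambda_ty)$. Almost everywhere,
$$s_t=S_++S_--S+2S\,1\{|w_t|<\lambda_tb,\ S\ne s_{\bar t}\}.\tag{2.6}$$
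Write $w_t=\sigma(py+g)$ and $u_{\bar t}=\sigma'(p_{\bar t}y+g')$. Here $\sigma,\sigma'>0$, and $g,g'$ are standard normal, independent of $y$, with correlation $\varrho$. Since $z^1_{\bar t+1}\ge-C\tau$, we have $p\ge(1-C\varepsilon)p_t$. Summing the errors in (2.2) over the period gives $\varrho\ge1-C\varepsilon$. Hence $a:=\varrho p-p_{\bar t}\ge0$.

The last term of (2.6) has nonnegative correlation with $y$. To see this, by symmetry fix $y>0$, and compare the values $x$ and $-x$ of $py+g$, where $x>0$. The first has the larger density. With $g''$ standard normal, the conditional probabilities of $S\neq s_{\bar t}$ are respectively
$$\mathbb P\big(\sqrt{1-\varrho^2}\,g''>\varrho x-ay\big)\quad\text{and}\quad\mathbb P\big(\sqrt{1-\varrho^2}\,g''>\varrho x+ay\big),$$
and again the first is at least the second. Therefore
$$z_{t+1}^1\ge\tfrac2\pi\big[h(p+\lambda_t/\sigma)+h(p-\lambda_t/\sigma)-h(p)\big]-C\tau^{0.999}.$$
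Since $h$ is odd and $h'(x)=2/(1+x^2)^2$, the bracket is at least $1.9p$. Also $|\zeta_{t+1}|\le2/\pi+C\varepsilon$. This proves the claim.

Once $p_t>p_*$, the angle $\theta_t$ between $z_t$ and $z_*$ satisfies $\theta_{t+1}\le(1-c)\theta_t+C\varepsilon$, by (2.1) and (2.2). After $C(\beta,\delta)$ steps in all, $\|x_t-y\|\le C\varepsilon$ holds permanently.

Let $N$ be the set where $s_t\ne y$. On $N$ we have $|x_t-y|\ge b$, so $|N|/m\le\mathbb P_m(b\le\sqrt\varepsilon)+C\varepsilon\le C\sqrt\varepsilon$. Moreover,
$$x_t-y=P(s_{t-1}-y)-\lambda_tQ(s_{\bar t}-y).$$
For $\eta_t=\|s_t-y\|$, Lemma 1.2(iv) gives
$$\eta_t\le2\|(x_t-y)1_N\|\le\tfrac14\eta_{t-1}+2\lambda_t\eta_{\bar t}.$$
Starting from a multiple $t'$ of $K$, induction within each period gives $\eta_t\le2^{t'-t}\eta_{t'}$. A nonzero $\eta_t$ is at least $2m^{-2}$. Thus $s_t=y$ after $3\log m$ further steps, and $x_t=y$ from the next restart on. □

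## 3. Analysis Near the Equator.

The error in (2.2) is much larger than the overlap of a random start. We now use the independence of the start from $G$.

### 3.1. A scalar description of the iterates.

Write $u_0=z_0^1y+|\zeta_0|g_0$, where $g_0$ is standard normal and independent of $y$. Let $E_0=\operatorname{span}(y,g_0)$. Let $g_0'$ be the projection of $g_0$ onto $y$, and let $q_0=\omega_0$ be $g_0-g_0'$ normalized.

Given $E_t$, let $r_t$ be the component of $s_t$ orthogonal to it, and put $e_t=r_t/\|r_t\|$. If $r_t=0$, choose a unit vector $e_t\perp E_t$ by any fixed rule.

**Lemma 3.1** (exposing the subspace). *On an enlarged probability space there are independent standard normal vectors $y,g_0,g_1,\dots$ with the following properties for $t\le\log m$. Let $g_{t+1}'$ be the projection of $g_{t+1}$ onto $E_t+\mathbb Re_t$. Let $\omega_{t+1}$ be $g_{t+1}-g'_{t+1}$ normalized, and put $E_{t+1}=E_t+\operatorname{span}(e_t,g_{t+1})$. Then $E_t$ is invariant under $P$, the vectors $y/\|y\|,q_0,\dots,q_t$ are an orthonormal basis of $A\cap E_t$, and*
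$$Pe_t=\sqrt{\kappa_t}\,q_{t+1},\qquad q_{t+1}=\sqrt{\kappa_t}\,e_t+\sqrt{1-\kappa_t}\,\omega_{t+1}.\tag{3.1}$$
*With probability $1-o(1)$, $\kappa_t=\tau^2+o(1)$ for all these $t$.*

*Proof.* Inductively, given the past, $A\cap E_t^\perp$ is a uniformly distributed subspace of dimension $n-t-2$ in a space of dimension $m-2t-2$. By rotational invariance,
$$Pe_t=\kappa_te_t+\sqrt{\kappa_t(1-\kappa_t)}\,\omega_{t+1},$$
where $\omega_{t+1}$ is uniform on the unit sphere of $(E_t+\mathbb Re_t)^\perp$. The variable $\kappa_t$ has a beta distribution with mean $\tau^2+o(1)$ and variance $O(1/m)$. Given $Pe_t$, the rest of the subspace is again uniform. Multiplying $\omega_{t+1}$ by an independent chi radius and adding an independent normal vector in $E_t+\mathbb Re_t$ produces $g_{t+1}$. □

Let $Y,\Gamma_0,\Gamma_1,\dots$ be independent standard normal scalars. For arbitrary real coefficients consider the recursion
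$$W_k=a_kY+\sum_{j\le k}\phi_{kj}\Gamma_j+\sum_{l<k}d_{kl}S_l,\qquad X_k=W_k-\lambda_kS_{\bar k},\qquad S_k=|Y|\operatorname{sgn}X_k.\tag{3.2}$$
The $m$ rows of $(y,g_0,g_1,\dots)$ are independent samples of its input.

Consider all choices of coefficients, all Boolean combinations $\mathcal C$ of at most twenty affine inequalities in $(Y,\Gamma_{\le t},S_{\le t})$, and all weights $f\in\{1,Y^2,|Y|\Gamma_0,\dots,|Y|\Gamma_t\}$. Taking the supremum over these, put
$$\Delta_t=\sup\big|(\mathbb E_m-\mathbb E)[f;\mathcal C]\big|+\sum_{j\le t}\big(\|g_j'\|+|\|g_j\|-1|\big).$$

**Lemma 3.2** (sampling error). *There is a random variable $\Lambda$ of mean at most $C$ such that $\Delta_t\le\Lambda(t+1)^5/\sqrt m$ for $t\le\log m+1$.*

*Proof.* Once the earlier signs at $N$ sample points are fixed, each further sign or inequality is a linear threshold in at most $2t+4$ features. So the events $\mathcal C$ cut out at most $C(N+1)^{C(t+1)^2}$ subsets, and their VC dimension is at most $V=C(t+1)^3$. For each weight $f$, the expected supremum is at most $C\sqrt{V\,\mathbb Ef^2/m}$ [20, Theorems 2.6.7 and 2.14.1]. Also $\|g_j'\|^2$ has mean $(2j+1)/m$. Hence $\Delta_t$ has mean at most $C(t+1)^3/\sqrt m$. Take $\Lambda=\sqrt m\sum_t\Delta_t/(t+1)^5$. □

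Assume from now on that $\Lambda\le\log m$ and $\kappa_t=\tau^2+o(1)$. This has probability $1-o(1)$. All terms $o(1)$ below are uniform in $t\le\log m$.

Call $t\le\log m$ *regular* if it is equatorial and $\|r_l\|\ge\tau^{0.79}$ for all $l<t$. For regular $t$, the list
$$y,g_0,s_0,g_1,\dots,s_{t-1},g_t\tag{3.3}$$
is a basis of $E_t$. For $k\le t$, expand $w_k$ in this basis and use its coefficients in (3.2). Evaluated at the $i$th sample, (3.2) then gives exactly the $i$th coordinates of $w_k,x_k,s_k$. In what follows, $\mathbb P$ and $\mathbb E$ refer to (3.2) with these coefficients held fixed. Lemma 3.2 applies although the coefficients depend on the sample.

Write $[f]_l$ for the coefficient of $s_l$ in $f$, so that $d_{kl}=[w_k]_l$. Each vector in (3.3) has norm at most $2$ and distance at least $\tau$ from the span of its predecessors. Hence the last $N$ coefficients of any $f\in E_k$ are at most $(3/\tau)^N\|f\|$. We use this only for $N=O(K)$. In particular, $\omega_j-g_j$ has norm $o(1)$ and its last $O(K)$ coefficients are $o(1)$. We never need a bound on the older coefficients individually.

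### 3.2. Amplification.

In Lemmas 3.3–3.5, $t$ is regular, all time indices are at most $t$, and $J\subset[-\tau^{0.8},\tau^{0.8}]$ is an interval of arbitrary length. Put $\Xi_k=X_k/Y$.

**Lemma 3.3** (density at a threshold). *We have*
$$\mathbb P(\Xi_k\in J)=(\rho_k/2+O(\varepsilon))|J|,\qquad\mathbb E[Y^2;\Xi_k\in J]=(\rho_k+O(\varepsilon))|J|.$$
*The event $|Y|>L$ contributes at most $\tau^{10}|J|$ to each.*

*Proof.* By (3.1) and regularity, $\phi_{kk}\ge\tau^{1.8}$. Given all inputs except $\Gamma_k$, the variable $\Xi_k$ is normal with standard deviation $\phi_{kk}/|Y|$. This proves the last claim. For $|Y|\le L$, its conditional density $f$ satisfies
$$f(x)\le(1+\tau^{0.09})f(x')+\tau^{10}\qquad\text{if }|x-x'|\le\tau^{1.9}.\tag{3.4}$$
Indeed, the first term suffices within $L$ standard deviations of the mean, and the second suffices elsewhere. Lemmas 2.3 and 3.2 give the estimates when $|J|\ge\tau^{1.9}$. Inequality (3.4) extends them to shorter intervals. □

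Let $\partial_lS_k\in\{0,\pm2|Y|\}$ be the difference between the values of $S_k$ obtained by forcing $S_l=|Y|$ and $S_l=-|Y|$ in (3.2). Define
$$R_{kl}=\lim_{h\downarrow0}\frac1{2h}\mathbb E\big[\partial_lS_k/|Y|;\ |\Xi_l|\le h\big]\qquad(l\le k).$$
For fixed $Y$, the function $S_k$ is constant on the cells of a finite polyhedral partition of $\Gamma$-space. Its jumps occur on faces $X_l=0$, whose normals $(\phi_{lj})_j$ are linearly independent for different $l$. So the limit exists, and Gaussian integration by parts gives
$$\mathbb E[\Gamma_jS_k]=\sum_{l=j}^kR_{kl}\phi_{lj}.\tag{3.5}$$
By Lemma 3.3, $R_{kk}=\rho_k+O(\varepsilon)$ and $|R_{kl}|\le2+C\varepsilon$.

**Lemma 3.4** (recent coefficients).

(i) *$[u_{l+1}]_l=\tau^2+o(1)$. For $l<k<\min(t,l+2K)$,*
$$[u_{k+1}]_l=\sum_{i=l+1}^k\big(R_{ki}+O(\tau^{1/2})\big)d_{il}+o(1).\tag{3.6}$$

(ii) *$|d_{kl}|\le\tau^{1.28}$ if $k-l\le K$, and $|d_{kl}|\le\tau^{0.56}$ if $k-l\le2K$.*

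(iii) *Let $0\le k-j\le2K$. If $j=0$, then $\phi_{kj}=2/\pi+O(\varepsilon)$. If $j\ge1$, then $|\phi_{kj}|\le C\tau^{0.54}$, and for $k-j\le K$ we have $\phi_{kj}=\langle w_k,g_j\rangle+O(\tau^{1.81})$.*

*Proof.* The first claim follows from (3.1). We prove (3.6) and (ii) together by induction on $k-l$.

The vector $g_j$ is orthogonal up to $o(1)$ to the span of its predecessors in (3.3), and to the other $g$'s. Thus, for $i-j\le2K$,
$$\langle w_i,g_j\rangle=\phi_{ij}+\sum_{h=j}^{i-1}d_{ih}\langle s_h,g_j\rangle+o(1).\tag{3.7}$$
Regard $R$ and $d$ as triangular matrices indexed by $l+1,\dots,k$. Combining (3.5), (3.7) and Lemma 3.2 gives, for $l<j\le k+1$,
$$\langle s_k,g_j\rangle=\sum_i\hat R_{ki}\langle w_i,g_j\rangle+o(1),\qquad\hat R=(I+Rd)^{-1}R.\tag{3.8}$$
By the induction hypothesis, the entries of $\hat R-R$ are $O(K^2\tau^{0.56})$.

Put $\tau'=\sqrt{1-\tau^2}$ and $\psi(f)=\sum_{j=l+1}^{k+1}\langle f,g_j\rangle[e_{j-1}]_l$. For $w\in A\cap E_{k+1}$ of bounded norm, (3.1) gives
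$$[w]_l=\tau\sum_{j=l+1}^{k+1}\langle w,q_j\rangle[e_{j-1}]_l+o(1)=\frac\tau{\tau'}\psi(w)+o(1).\tag{3.9}$$
For $w=u_{k+1}$ we also have
$$\langle w,q_j\rangle=\langle s_k,q_j\rangle=\tau\langle s_k,e_{j-1}\rangle+\tau'\langle s_k,g_j\rangle+o(1).$$
Furthermore $\sum_j\langle s_k,e_{j-1}\rangle[e_{j-1}]_l=[s_k]_l+o(1)=o(1)$. Hence $[u_{k+1}]_l=\tau\tau'\psi(s_k)+o(1)$. Now apply (3.8), and then (3.9) to each $w_i$. The result is $\tau'^2\sum_i\hat R_{ki}d_{il}+o(1)$, which is (3.6).

By (3.6) and (1.2), the sum $\sum_{i\le k}|d_{il}|$ grows by a factor of at most $3+C\varepsilon\le3.01$ per step. So $|d_{kl}|\le2\tau^2\,3.01^{k-l}$. Since $0.45\log_23.01<0.716$, this proves (ii).

For $j\ge1$, the vector $q_j$ is orthogonal to $y$ and $u_{j-1}$. By Lemma 2.2, both $\langle w_k,q_j\rangle$ and $\langle s_k,q_j\rangle=\langle u_{k+1},q_j\rangle$ are $O(\tau^{0.54})$. The same holds with $g_j$, because $\|q_j-g_j\|\le C\tau$. Lemma 2.2 also gives $\langle w_k,g_0\rangle=2/\pi+O(\varepsilon)$ for $k\le2K$. Now (iii) follows from (3.7) and (ii). □

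Let $Z_l=\{\min_\pm|W_l\pm\lambda_lY|\le\tau^{1/2}\}\cup\{|Y|>L\}$. Outside $Z_l$ we have $|X_l|>\tau^{1/2}$.

**Lemma 3.5** (doubling).

(i) *If $0<l-k<K$, then $\mathbb E[1+Y^2;\ \Xi_k\in J,\ Z_l]\le\tau^{0.06}|J|$.*

(ii) *Let $p$ have phase $1$ and $p<k<p+K$. Then $d_{kp}\ge\tau^2/2$. If $k=p+K-1$, then $d_{kp}\ge\tau^{1.555}$.*

*Proof.* (i) By Lemma 3.3 we may restrict to $|Y|\le L$. For $|J|\ge\tau^{1.9}$, use (2.4) and Lemma 3.2. For shorter $J$, translate $\Gamma_k$ so that $\Xi_k$ increases by $x\in[0,\tau^{1.9}]$. Whatever signs change, Lemma 3.4 shows that $W_l$ moves by at most
$$L\tau^{1.9}|\phi_{lk}|/\phi_{kk}+2L\sum_{k\le j<l}|d_{lj}|\le\tau^{1/2}.$$
By (3.4), the probability in question is at most
$$2\,\mathbb P\big(\Xi_k\in J+x,\ |Y|\le L,\ \min_\pm|W_l\pm\lambda_lY|\le2\tau^{1/2}\big)+\tau^{10}|J|.$$
Average over $x$ and apply (2.4) to $J+[0,\tau^{1.9}]$. This gives $C\tau^{0.07}|J|$, and the weight costs a factor $1+L^2$.

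(ii) Let $p<i<k<p+K$. Since $i$ has nonzero phase, $S_i$ enters later steps only through the coefficients $d_{li}$. By Lemma 3.4(ii), reversing $S_i$ changes none of $S_{i+1},\dots,S_k$ outside $Z_{i+1}\cup\dots\cup Z_k$. So (i) gives $|R_{ki}|\le\tau^{0.05}$.

In the stated range $d_{kp}=[u_k]_p$, because $[u_p]_p=0$ and $\lambda_{p+K-1}=0$. Also $R_{kk}=2+O(\varepsilon)$ for $p<k<p+K-1$. Induction in (3.6) gives $d_{k+1,p}\ge(2-C\varepsilon)d_{kp}$, starting from $\tau^2+o(1)$. Both claims follow, since $2^K\ge\tau^{-0.45}$. □

The next result closes the loop. A new sign vector is far from the span of the earlier vectors because the perturbation created in the preceding period has been amplified.

**Proposition 3.6** (persistence of new directions). *Every equatorial $t\le\log m$ is regular. For such $t$, let*
$$f=c_*y+\sum_{j\le t}c_jg_j+\sum_{l\le t}f_ls_l$$
*with arbitrary coefficients, and let $t-K<k\le t$. Then $|f_k|\le\tau^{-0.79}\|f\|$. If $k$ has phase $1$, then $|f_k|\le\tau^{-0.57}\|f\|$.*

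*Proof.* We use induction on $t$. Taking $f=r_l$ at each earlier time $l$ shows that $t$ is regular.

*Step 1: the recent part of $w_k$ is not too small.* For $2\le k\le t$, let $p$ be the last time of phase $1$ strictly before $k$, and put
$$I_k=\Big(\sum_{p<j\le k}\langle w_k,q_j\rangle^2\Big)^{1/2}.$$
Suppose $k$ does not have phase $1$. The vector $\sum_{p\le j<k}\langle w_k,e_j\rangle e_j$ has norm $\tau I_k+o(1)$, and its coefficient of $s_p$ is $d_{kp}+o(1)$. The induction hypothesis at time $k-1$ gives $\tau I_k\ge\tau^{0.57}d_{kp}-o(1)$. By Lemma 3.5,
$$I_k\ge\tfrac13\tau^{1.57},\qquad\text{and}\quad I_k\ge\tfrac12\tau^{1.125}\ \text{ in phase }0.\tag{3.10}$$

Suppose $k$ has phase $1$, so $p=k-K$. Write $u_{k-1}=\tilde u+I_{k-1}q$, where $\tilde u\in A\cap E_p$ and $q$ is a unit vector in $\operatorname{span}(q_{p+1},\dots,q_{k-1})$. By Lemma 2.2, $I_{k-1}\le C\tau^{0.54}$. Put $\tilde s=b\operatorname{sgn}\tilde u$.

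Every coordinate of $(s_{k-1}-\tilde s)q$ is nonnegative. It is at least $2$ where the signs differ and $b,|q|\ge1$. The preimages of $\tilde u,q,y$ under $G$ have lengths of order one and inner products $O(\tau^{0.9})$, so this event has Gaussian measure at least $cI_{k-1}$. By Lemma 1.2(ii),
$$\langle s_{k-1}-\tilde s,q\rangle\ge cI_{k-1}.$$
For $p<j<k$ we have $\langle\tilde s,g_j\rangle=o(1)$ by Lemma 3.2, since the scalar version of $\tilde s$ is independent of $\Gamma_j$. Also $s_{p-1}\in E_p$, and Lemmas 2.2 and 1.2 give $\|\tilde s-s_{p-1}\|^2\le CL^2\tau^{0.54}$. Hence (3.1) yields $|\langle\tilde s,q\rangle|\le\tau^{1.26}$. Since $w_k=(1+\varepsilon)Ps_{k-1}$, we obtain
$$I_k\ge\langle s_{k-1},q\rangle\ge c\tau^{1.125}\qquad\text{in phase }1.\tag{3.11}$$

*Step 2: a translation that reverses one sign.* Fix $k$ with $t-K<k\le t$. Put $\vartheta=\tau^{1.13}$ if $k$ has phase $1$, and $\vartheta=\tau^{1.575}$ otherwise. By (3.10), (3.11) and Lemma 3.4(iii), there is a vector $v$ supported on $p<j\le k$ with
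$$|v|\le1,\qquad\sum_j\phi_{kj}v_j=\vartheta,\qquad\Big|\sum_j\phi_{lj}v_j\Big|\le\tau^{0.53}\quad(l\le t).$$
For $k=0,1$, the same holds with $p=-1$ and $v$ supported on $j=0$.

Let $\Omega$ be the event that $\frac12\le|Y|\le L$, that $|\Xi_k|<\vartheta/L$, and that no $Z_l$ occurs with $p<l\le t$, $l\ne k$. All these $l$ satisfy $|l-k|<K$. By Lemma 3.3, the first two conditions have probability at least $c\vartheta/L^3$. By (2.4) and Lemma 3.2, the third removes at most $CK\tau^{0.07}\vartheta$. So $\mathbb P(\Omega)\ge c\vartheta/L^3$.

On $\Omega$, replacing $\Gamma$ by $\Gamma\pm v$ changes no sign before time $k$, and exactly one of the two translations reverses $S_k$. If $k$ has nonzero phase, no later sign changes either, by Lemma 3.4(ii).

*Step 3: a second difference.* Let $F(\Gamma)$ be the scalar version of $f$, and let $k$ have nonzero phase. On $\Omega$,
$$|F(\Gamma+v)-2F(\Gamma)+F(\Gamma-v)|=2|Y||f_k|\ge|f_k|.$$
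So one of the three values has modulus at least $|f_k|/4$.

The density ratio of a Gaussian translation by $\pm v$ is at most $e^{|\Gamma\cdot v|}$. Splitting at $|\Gamma\cdot v|=5\sqrt L$ shows that an event of probability $\pi_0$ has translates of probability at most $\tau^{-0.001}\pi_0+\tau^{10}$. Hence
$$\mathbb P(|F|\ge|f_k|/4)\ge\tau^{0.002}\vartheta.$$
Lemma 3.2 now gives $\|f\|\ge\frac15\tau^{0.001}\sqrt\vartheta\,|f_k|$. This is at least $\tau^{0.57}|f_k|$ in phase $1$, and at least $\tau^{0.789}|f_k|$ in the other nonzero phases.

In phase $0$ the later signs may change. The second difference is then at least $2|Y|\big(|f_k|-2\sum_{l>k}|f_l|\big)$. The same argument, with the bounds just obtained for $l>k$, gives $|f_k|\le2K\tau^{-0.789}\|f\|\le\tau^{-0.79}\|f\|$. □

### 3.3. Growth of the overlap.

**Proposition 3.7.** *Suppose that $\alpha_0>0$ and $\Delta_t\le\varepsilon\,1.9^t\alpha_0$ for $t\le\log m$. Then $\alpha_{t+1}\ge1.9\alpha_t$ for every equatorial $t\le\log m$.*

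*Proof.* Let $\chi(f)$ be the coefficient of $y$ in the basis (3.3). Let $\Psi_t$ be the norm of $\chi$ on $E_t\cap y^\perp$. We prove by induction that
$$\Psi_t\le\tau^{-0.8}\alpha_t,\qquad\alpha_{t+1}\ge(2\rho_t-C\varepsilon)\alpha_t-2\alpha_{\bar t}1\{t\ne\bar t\}.\tag{3.12}$$
The second inequality gives a growth factor of at least $1.9$ in every phase, and at least $4-C\varepsilon-2\cdot1.9^{-k}$ in phase $k\ge1$. Over any $K$ consecutive steps the factor is therefore at least $c(4-C\varepsilon)^K\ge\tau^{-0.88}$. Assume (3.12) before time $t$. Then $\Delta_t\le\varepsilon\alpha_t$.

*The coefficient $a_t$ is close to the overlap.* We have $\Psi_0\le C\Delta_0\le\alpha_0$. For $t\ge1$ put $p=\max(0,t-K)$, so that $\Psi_p\le\alpha_t$. Write a unit vector $f\in E_t\cap y^\perp$ as
$$f=\sum_{p\le l<t}f_ls_l+\sum_{p<j\le t}c_jg_j+f',\qquad f'\in E_p.$$
Since $|c_t|\le C$, Proposition 3.6 at time $t-1$ gives $|f_l|\le C\tau^{-0.79}$. Taking inner products with $g_j$ gives $|c_j|\le CK\tau^{-0.79}$, and then $\|f'\|\le CK^2\tau^{-0.79}$.

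Now $\chi(f)=\chi(f')$, and $|\chi(f')|\le|\langle f',y\rangle|/\|y\|^2+\Psi_p\|f'\|$. Using $f\perp y$ and $\langle s_l,y\rangle=\alpha_{l+1}\|y\|^2$, we get
$$\Psi_t\le CK^2\tau^{-0.79}(\alpha_t+\Delta_t+\Psi_p)\le\tau^{-0.8}\alpha_t\le1.$$
By (3.1), $u_t-\alpha_ty$ is the sum of a vector of norm $O(\tau)$ orthogonal to $y$ and a combination of the $\omega_j$ with bounded coefficients. Since $\chi(g_j)=0$ and $\Psi_t\le1$, we have $|\chi(\omega_j)|\le C\|g_j'\|$. Thus $|\chi(u_t)-\alpha_t|\le C\tau\Psi_t+C\Delta_t$. By (1.2),
$$a_t=(1+O(\varepsilon))\alpha_t,\tag{3.13}$$
and the same holds at earlier times.

*The next overlap.* We have $\alpha_{t+1}\|y\|^2=\mathbb E[YS_t]+O(\Delta_t)$. Put
$$N_k=\{|X_k-a_kY|\le a_k|Y|\}=\{0\le\Xi_k\le2a_k\}.$$
By Lemma 3.3, $\mathbb E[Y^2;N_k]=(2\rho_k+O(\varepsilon))a_k$.

The reflection $Y\mapsto-Y$ preserves the measure. It leaves $X_k-a_kY$ unchanged as long as the earlier signs are unchanged. So it preserves the first index $k\le t$ at which $N_k$ occurs, and all signs before that index. The event that there is no such index contributes zero to $\mathbb E[YS_t]$. We estimate the other contributions according to $k$.

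- If $k\le t-K$, the contribution is $O(a_k)$.
- If $k=\bar t<t$, it is at least $-(2+C\varepsilon)a_{\bar t}$.
- If $t-K<k<t$ and $k\ne\bar t$, then $k$ has nonzero phase. Outside $Z_{k+1}\cup\dots\cup Z_t$, the reflection moves each later $X_l$ by at most $2L(a_l+|d_{lk}|)<\tau^{1/2}$, so it preserves $S_t$. By Lemma 3.5(i), the contribution is $O(K\tau^{0.06}a_k)$.
- If $k=t$, then $YS_t=Y^2$ almost surely. The contribution is at least $\mathbb E[Y^2;N_t]-\sum_{l<t}\mathbb E[Y^2;N_l\cap N_t]$. Since $N_t\subset Z_t$, the $l$th term is $O(\tau^{0.06}a_l)$ when $l>t-K$. It is $O(a_l)$ otherwise.

By (3.13) and the geometric growth already established, the error terms sum to at most $C(K\tau^{0.06}+1.9^{-K})\alpha_t\le\varepsilon\alpha_t$. This proves (3.12). □

**Theorem 3.8** (exact recovery by restarted RAAR). *There are absolute constants $\beta_0\in\,]1/2,1[$ and $C$ such that, for each $\beta\in\,]1/2,\beta_0]$, there is $\delta_0(\beta)$ with the following property. Fix $\delta\ge\delta_0(\beta)$, and let $m=\lceil\delta n\rceil$ and $K=\lceil\frac9{40}\log_2\delta\rceil$. Let $G\in\mathbb R^{m\times n}$ have independent standard normal entries. Let $z_*,z_0\in\mathbb R^n$ be fixed nonzero vectors with*
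$$\frac{|z_0\cdot z_*|}{|z_0||z_*|}\ge\frac\mu{\sqrt m},\qquad\mu>0.$$
*Then, with probability at least*
$$1-\frac C{(2\beta-1)\mu}-o(1),$$
*Algorithm 1.1 with data $b=|Gz_*|$ satisfies $x_t=\operatorname{sgn}(z_0\cdot z_*)\,Gz_*$ for all $t\ge5\log n$. The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $z_*$, $z_0$ and $\mu$.*

*Proof.* Replacing $z_*$ by $-z_*$ if necessary, assume $z_0^1>0$. We may assume $\mu\ge2$, since otherwise the bound is vacuous. The standing events have probability $1-o(1)$. By Markov's inequality, $\Lambda\le c\varepsilon\mu$ except with probability $C/(\varepsilon\mu)$. On these events
$$\alpha_0\ge z_0^1-C\Delta_0\ge\frac\mu{2\sqrt m},$$
and Lemma 3.2 gives the hypothesis of Proposition 3.7. The overlap therefore grows by a factor of at least $1.9$ per step until it first exceeds $\tau^{0.9}$, at some time $T\le\log m$. Theorem 2.4 completes the proof. □

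**Corollary 3.9** (random start). *Let $\beta,\delta,m,K,G,z_*$ be as in Theorem 3.8, and let $z_0$ be standard normal and independent of $G$. Then Algorithm 1.1 terminates at $\pm Gz_*$ within $5\log n$ steps with probability at least*
$$1-\frac{C\log\delta}{(2\beta-1)\sqrt\delta}-o(1).$$
*If the number of independent starts tends to infinity with $n$, however slowly, then at least one succeeds with probability tending to one.*

*Proof.* Let $U$ be $\sqrt n$ times the cosine of the angle between $z_0$ and $z_*$. For large $n$ its density is bounded by an absolute constant. Apply Theorem 3.8 with $\mu=\sqrt\delta|U|$ and integrate $\min(1,C/(\varepsilon\mu))$. For the last claim, apply the theorem to the start with the largest $|U|$. Since $U$ is asymptotically standard normal, this maximum tends to infinity in probability. □

**Remark 3.10.** *The condition $\beta>1/2$ enters through Lemma 2.3. It separates the thresholds used in different phases and gives $\rho_k=2$. At $\beta=1/2$, Algorithm 1.1 is alternating projections, there is a single threshold, and the doubling in Lemma 3.5 is absent. The proof says nothing about that case.*

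## 4. Conclusion and Open Problems.

For noiseless real Gaussian phase retrieval at a sufficiently large fixed oversampling ratio, a small periodic increase of the relaxation parameter leads RAAR from a random start to the exact solution in logarithmically many steps. The property that drives the proof is the amplification of perturbations, which goes beyond the removal of fixed points observed in [16].

We have not tried to optimize the constants, and the value of $\delta_0$ given by the proof is very large. The period must be long enough for the overlap to outgrow the loss $\tau^{-0.8}$ in (3.12), and short enough for the thresholds to stay separated. We do not know whether either restriction is necessary. The theorem does not cover constant $\beta$ without restarts, values of $\beta$ near $1$, complex or noisy data, or Fourier measurements. In the first of these cases the state depends on all earlier signs, and a replacement for Lemma 2.3 would be needed.
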